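# Validating Virtual Private Network Reservations under Single-Path Routing

Claude

*Autonomous unpublished manuscript*

We study when the capacity reserved for a Virtual Private Network (VPN) in an undirected network can carry every traffic matrix of the hose model with each demand on one path, the paths being chosen for each matrix. We show that a reservation that carries all these matrices by multipath routing may have to be multiplied by $\Omega(\log\log n/\log\log\log n)$, where $n$ is the number of nodes, even when no demand exceeds the capacity of a link. Under this condition on the demands, if the multipath routes have at most $H$ links, the worst-case factor is $\Theta(\log H/\log\log H)$. Unless NP = ZPP, the factor needed by a given reservation cannot be approximated within any constant in polynomial time. In contrast, when the hose bounds are integers, a reservation that carries all integral matrices on single paths carries all fractional ones once it is multiplied by 14. The results hold for both the symmetric and the asymmetric hose model.

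**Keywords:** virtual private networks; hose model; unsplittable flow; well-linked terminals; integrality gap; hardness of approximation

## 1. INTRODUCTION

The customer of a Virtual Private Network (VPN) is promised that any traffic within an agreed envelope will be delivered. The provider keeps this promise by reserving capacity on the links of a backbone. Reservations are most easily designed and checked as if traffic could be divided among many routes, whereas in operation each demand usually has to follow one route. In this article we ask how much a check of the first kind says about routing of the second kind.

The backbone is an undirected graph $G=(V,E)$ with $n$ nodes and a set $Q\subseteq V$ of $k$ terminals. A traffic matrix assigns a demand $d_{st}\ge0$ to each ordered pair of distinct terminals. In the asymmetric *hose model* [10], a matrix is *valid* if

$$\sum_{t}d_{st}\le b_s^+,\qquad \sum_t d_{ts}\le b_s^-\qquad\forall\,s\in Q,\tag{1}$$

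and in the symmetric model it is valid if

$$\sum_t (d_{st}+d_{ts})\le b_s\qquad\forall\,s\in Q.\tag{2}$$

A *reservation* $x$ gives each edge $e$ a capacity $x_e\ge 0$, shared by the two directions.

Altın, Amaldi, Belotti, and Pınar [1] formulate the provisioning problem with single-path routing. Discussing the multipath approach of Erlebach and Rüegg [11], they warn that its validity check need not carry over to single paths. They also note that a reservation may carry every valid integral matrix and fail on a fractional one. Two questions follow. By what factor must a reservation that is valid for multipath routing be increased to become valid for single-path routing? And by what factor must it be increased if it already carries all integral matrices on single paths?

We let the paths depend on the matrix. This is more permissive than the fixed paths of [1], so our lower bounds on capacity also apply to fixed paths. The first question is of interest only under the *no-bottleneck condition*: every positive $x_e$ is at least the largest entry of any valid matrix. Without it, many thin parallel edges give a trivial counterexample.

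As far as we know, the published results on these questions are the following.

- In the symmetric model, a cheapest reservation with fixed single paths is a tree [15], and it costs at most twice as much as a cheapest multipath reservation [16]. This comparison moves capacity between links, so it says nothing about a given reservation. Link by link, fixing the paths in advance can lose a polynomial factor [6].
- Under the no-bottleneck condition, a factor $O(\log n/\log\log n)$ always suffices [20]. If the multipath routes have at most $H$ edges, $O(\log H/\log\log H)$ suffices [23].
- For one prescribed matrix, a factor $\Omega(\log\log n/\log\log\log n)$ may be necessary, and the best factor is hard to approximate [2, 3]. These constructions are not designed to carry all hose matrices.
- Terminals between which all hose matrices can be routed fractionally are called *flow-well-linked* [7], and this property has served as a source of integral routings. A $1/\mathrm{polylog}\,k$ fraction of any matching on such terminals can be routed with constant congestion [9]. In strong expanders, any $\Theta(n/\log n)$ disjoint pairs, for a small enough constant, can be joined by edge-disjoint paths [14]. We know of no superconstant lower bound on congestion for flow-well-linked terminals.
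- The second question has been studied for particular switching networks under the name of multirate rearrangeability [8, 19]. For Clos networks the factor lies between $3/2$ and $9/5$ [13].

Our main result is that no constant answers the first question. Under the no-bottleneck condition the worst-case factor is $\Theta(\log H/\log\log H)$, and it can be $\Omega(\log\log n/\log\log\log n)$ (cf. Proposition 3). In terms of $H$, the ability to carry *all* hose matrices fractionally therefore gives no advantage over the ability to carry just one. With constant congestion, a polylogarithmic loss in the number of routed pairs is unavoidable even for flow-well-linked terminals.

We also show that no polynomial-time test can replace the multipath check, even up to a constant factor, unless NP = ZPP (cf. Proposition 4). The second question has the opposite answer: with integer bounds, a factor 14 suffices in every undirected network (cf. Proposition 1).

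The lower bounds of [2, 3] give each demand a few intended paths, make these paths overlap at random, and show that other paths are too long to be useful. We borrow the random overlaps and the use of Label Cover. The difficulty in the hose model is that *all* pairs of terminals must be joined by short paths, so unintended short paths cannot be excluded. We place the intended paths on straight lines in a high-dimensional torus, as in the constructions of Behrend [5] and Hesse [17], and let a line meet only lines that are nearly orthogonal to it. A path that changes lines often then moves like a random walk and cannot reach a distant terminal.

Section 2 defines the notions of validity and answers the second question. Section 3 presents the network construction, and Section 4 derives the gap and hardness results. Section 5 discusses what the results leave undecided.

## 2. VALIDITY OF A RESERVATION

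### 2.1. Three Notions of Validity

A routing is *within* $x$ if the total traffic on each edge $e$ is at most $x_e$. We call a reservation $x$

- *multipath valid* if every valid matrix has a routing within $x$ in which demands may be split;
- *integrally valid* if every valid matrix with integer entries has a routing within $x$ with one path per demand;
- *single-path valid* if every valid matrix has a routing within $x$ with one path per demand.

The *inflation factor* of $x$ is the infimum of the numbers $\alpha$ for which $\alpha x$ is single-path valid.

We sometimes route a demand on a walk. Shortening the walk to a simple path increases no load. Parallel edges are allowed, and they can be removed by subdivision at the price of a constant factor in the sizes and path lengths below.

### 2.2. From Integral to Fractional Traffic Matrices

As in [18], we sort the demands into classes by powers of two. Each class is first spread evenly over the terminals, after which it decomposes into few integral matrices.

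**Proposition 1.** *Suppose that the bounds in* (1) *or* (2) *are integers. If $x$ is integrally valid, then $14x$ is single-path valid.*

**Proof.** Integral matrices give integral loads, so we may round $x$ down and delete the edges of capacity zero. Thus $x_e\ge1$ for all $e$.

Fix a valid matrix. Its entries larger than 1, rounded down, form an integral valid matrix. Rounding at most halves them, so they can be routed within $2x$. We show that the other positive entries can be routed within $12x$.

For $j\ge0$, *class* $j$ consists of the demands with $2^{-j-1}<d_{st}\le2^{-j}$. Let $N_j$ be their number. We treat each of them as having size $2^{-j}$.

We regard terminal $s$ as $b_s$ *ports* in the symmetric model, and as $b_s^+$ out-ports and $b_s^-$ in-ports in the asymmetric model. A matching of ports, from out-ports to in-ports in the asymmetric case, defines an integral valid matrix after pairs at the same terminal are dropped. It can therefore be routed within $x$.

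We use the following rounding step. Suppose that a flow with edge loads $f_j(e)$ takes one unit from each of $\nu_j$ endpoints of class-$j$ demands and delivers $\nu_j/R$ units to each of $R$ ports. This is a single-commodity flow. By integrality, each endpoint can be joined to a port by a path so that each port receives at most $\lceil\nu_j/R\rceil$ paths and edge $e$ is used at most $f_j(e)+1$ times. Over all classes, the load on $e$ is at most

$$\sum_j2^{-j}f_j(e)+2.\tag{3}$$

*Symmetric model.* Let $R=\sum_sb_s$. A uniformly random maximum matching of the ports contains each pair with probability at least $1/R$. Hence all ports can simultaneously send $1/R$ units to every port within $2x$.

Let $\nu_j(s)$ be the number of class-$j$ endpoints at $s$, so that $\sum_j2^{-j}\nu_j(s)\le2b_s$. Form $f_j$ by taking the flow out of each port of $s$ with multiplicity $\nu_j(s)/b_s$. Then $\sum_j2^{-j}f_j\le4x$, and by (3) all endpoints can be moved to ports within $6x$.

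Class $j$ now forms a multigraph on the ports with maximum degree at most $\lceil2N_j/R\rceil$. Loops need no routing. By Shannon's theorem [22], a loopless multigraph of maximum degree $d$ is a union of at most $3d/2$ matchings. Since $\sum_j2^{-j}\,2N_j\le2R$, routing all these matchings takes at most

$$\tfrac32\sum_j2^{-j}\lceil2N_j/R\rceil\,x\le6x .$$

*Asymmetric model.* Let $R^+=\sum_sb_s^+$, $R^-=\sum_sb_s^-$, and $R=\min\{R^+,R^-\}$. Let $o_s$ be the total true size of the remaining demands with origin $s$. Then $\sum_so_s\le R$, so the matrix with off-diagonal entries $o_sb_t^-/R^-$ is valid. The polytope (1) is integral, so this matrix has a multipath routing within $x$.

If $s$ is the origin of $\nu_j(s)$ demands of class $j$, form $f_j$ by taking the flow out of $s$ with multiplicity $\nu_j(s)/o_s$. Then $\sum_j2^{-j}f_j\le2x$. By (3), all origins can be moved to in-ports within $4x$. In the same way, all destinations can be moved to out-ports within $4x$.

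Class $j$ now forms a bipartite multigraph with maximum degree at most $\lceil N_j/R\rceil$, which by König's theorem is a union of that many matchings. Since $\sum_j2^{-j}N_j\le2R$, these can be routed within $4x$.

In both models each demand follows three consecutive paths, and the total load is at most $12x$. ∎

## 3. A NETWORK CONSTRUCTION

One construction yields both the gap and the hardness result. Its input is an instance of the following problem.

*Label Cover:* We are given a simple biregular bipartite graph with sides $U$ and $W$, a set $\Sigma$ of $q$ labels, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$. A labeling $\varphi$ of the nodes satisfies the edge $uw$ if $\pi_{uw}(\varphi(u))=\varphi(w)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition [4, 12, 21]. There is an absolute constant $a\ge1$ such that, for $0<\sigma<1/2$, a 3-SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\sigma))}$ into an instance with

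$$1/\sigma\le q\le\sigma^{-a}.\tag{4}$$

Its value is 1 if the formula is satisfiable, and at most $\sigma$ otherwise.

We say that a network has *unit bounds* if all bounds in (1) or (2) equal 1. A family of paths has *congestion* at most $\kappa$ if no edge lies on more than $\kappa$ of them.

**Proposition 2.** *Let $\kappa\ge1$ and $1/\eta\ge4$ be integers, and let $\sigma=\eta/(2^{10}(\kappa+1)^3)$. Given a Label Cover instance satisfying* (4), *a randomized algorithm constructs a network with unit bounds, $k$ terminals, and*

$$n\le|U|\exp\big((\kappa/\eta)^{O(\kappa)}\big)$$

*nodes, in time polynomial in this bound and in the size of the instance. In either hose model, the network and the reservation $x\equiv4$ have the following properties.*

*(i) The reservation is multipath valid, by a routing that does not depend on the matrix and whose paths have at most $(\kappa/\eta)^{O(\kappa)}$ edges.*

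*(ii) If the instance has value 1, the reservation is single-path valid.*

*(iii) If the instance has value at most $\sigma$, the following holds with probability at least $1/2$. There is a symmetric relation "far" such that each terminal is far from all but at most $\eta k$ terminals, itself included, and every family of paths between far terminals with congestion at most $\kappa$ has at most $\eta k$ members.*

The rest of this section proves Proposition 2. We set

$$\Delta=\kappa+1,\qquad K=\frac{8\kappa q}{\eta},\qquad \delta=\frac1{16K},\qquad \gamma=\Big(\frac\delta4\Big)^{\Delta+1},\qquad \ell=\frac{2\Delta}{\gamma\delta^2},$$

$$A=2^{11}K^3,\quad L=A\ell+1,\quad \varepsilon=\frac1{2^9K^4},\quad h=16K,\quad p=2h+1,\quad r=\frac{2KL^2}{\varepsilon^2}.$$

Note that $\Delta\le q\le K$ and $\sigma\le\delta q/(8\Delta^2)$. By (4), $K=(\kappa/\eta)^{O(1)}$, so the integers $\ell$, $L$, and $r$ are all at most $(\kappa/\eta)^{O(\kappa)}$.

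### 3.1. Conflicts

The elements of $\Omega=U\times\Sigma$ are called *types*. A *test* is a random sequence of $\Delta$ types, produced by one of the following two procedures, each with probability $1/2$. All choices are uniform and independent.

1. Choose $u\in U$ and labels $a_1,\dots,a_\Delta$. Output the types $(u,a_j)$. The test is *conflicting* if the labels $a_j$ are distinct.
2. Choose $w\in W$, neighbors $u_1,\dots,u_\Delta$ of $w$, and labels $a_1,\dots,a_\Delta$. Output the types $(u_j,a_j)$. The test is *conflicting* if the labels $\pi_{u_jw}(a_j)$ are distinct.

By biregularity, each position of a test is uniformly distributed on $\Omega$. The types of a conflicting test are distinct.

**Lemma 1.** *(a) If the instance has value 1, some set $\Omega^*$ of $|U|$ types contains at most one type of each conflicting test.*

*(b) If the instance has value at most $\sigma$, then for every $f:\Omega\to[0,1]$ with mean at least $\delta$, a test $(\tau_1,\dots,\tau_\Delta)$ satisfies*

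$$\mathbb E\Big[\mathbf 1_{\text{conflicting}}\prod_{j}f(\tau_j)\Big]\ge\gamma .\tag{5}$$

**Proof.** For (a), take $\Omega^*=\{(u,\varphi(u)):u\in U\}$, where $\varphi$ satisfies all edges.

For (b), call $u$ *heavy* if $\sum_{a'\in\Sigma}f(u,a')\ge2\Delta$. Suppose first that heavy nodes contribute at least $\delta/2$ to the mean of $f$. Then they form at least a $\delta/2$ fraction of $U$. Given a heavy $u$, the first procedure has conditional expectation at least $(2\Delta-\Delta)^\Delta q^{-\Delta}\ge\delta^\Delta$. Hence the left-hand side of (5) is at least $(\delta/4)\delta^\Delta\ge\gamma$.

Otherwise, set $f$ to zero on the heavy nodes. Its mean remains at least $\delta/2$. For $w\in W$ and $b\in\Sigma$, let $F_w(b)$ be the average of $f(u,a')\mathbf 1[\pi_{uw}(a')=b]$ over the neighbors $u$ of $w$ and the labels $a'$. Put

$$F_w=\sum_bF_w(b),\qquad F_w^{\max}=\max_bF_w(b).$$

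Then $\mathbb E_wF_w\ge\delta/2$.

Give each $w$ a label attaining $F_w^{\max}$. Give each $u$ a random label that equals $a'$ with probability at least $f(u,a')/(2\Delta)$, which is possible because no node is now heavy. The expected fraction of satisfied edges is at least $q\,\mathbb E_wF_w^{\max}/(2\Delta)$. Therefore

$$\mathbb E_wF_w^{\max}\le 2\Delta\sigma/q\le\delta/(4\Delta).$$

Given $w$, the second procedure has conditional expectation $\sum\prod_jF_w(b_j)$, where the sum is over sequences of $\Delta$ distinct labels. This is at least $\max\{0,F_w-\Delta F_w^{\max}\}^\Delta$. By convexity, the left-hand side of (5) is at least $\frac12(\delta/4)^\Delta\ge\gamma$. ∎

### 3.2. Lines, Junctions, and Hubs

The set of *points* is $Y=\mathbb Z_{pL}^r$. The set of *directions* is $\Theta=\{-h,\dots,h\}^r$, and the set of *hubs* is $Z=\mathbb Z_p^r$. Put $P=p^r=|\Theta|=|Z|$. A point $y$ belongs to the hub $\lfloor y/L\rfloor$, with the rounding done in each coordinate.

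A *line* is a triple $(\tau,\theta,y)\in\Omega\times\Theta\times Y$. In *layer* $i\in\{0,\dots,L\}$ it is at the point $y+i\theta$. It thus leads from the hub $z$ of $y$ to the hub $z+\theta$. There are $M=|\Omega|P|Y|$ lines, and exactly $|\Omega|L^r$ of them lead from any given hub to any given hub.

A *site* is a pair consisting of a layer $1\le i\le L-1$ and a point. Each site is visited by $m=|\Omega|P$ lines, one for each type and direction.

At each site we draw $T=\lfloor\delta m/\Delta\rfloor$ *candidates*, all independently. A candidate consists of a test and $\Delta$ independent uniform directions, and so specifies $\Delta$ lines through the site. The candidates of a site are examined in order. A candidate becomes a *junction* if its test is conflicting and it shares no line with an earlier junction of that site. Since $m\ge r\ge\Delta/\delta$, we have $T\ge\delta m/(2\Delta)$.

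The graph $G$ is built as follows.

- Every hub is a node.
- In each layer $1\le i\le L-1$, each line has a *station*, which is an edge with an entry node and an exit node. The $\Delta$ lines of a junction have the same station in that layer. All other stations are disjoint.
- Each line has $L$ edges of its own, called *links*. They join its first hub to the entry of its first station, the exit of each station to the entry of the next, and the exit of its last station to its last hub.
- Each hub has $B=\mu P$ terminals attached to it by pendant edges, where $\mu=|U|L^r$.

Each line is thus a walk of $2L-1$ edges. The number of terminals is

$$k=BP=M/q,\tag{6}$$

and $n\le4ML$, which gives the size bound of Proposition 2.

### 3.3. Routing the Valid Matrices

With unit bounds, (2) implies (1), so it is enough to route the matrices satisfying (1). For such a matrix, each hub originates at most $B$ units and receives at most $B$ units, and each pendant edge carries at most 2 units. Both routings below pass through an intermediate hub, as in [24].

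**Proof of Proposition 2(i).** Divide each demand equally among the $P$ hubs. Send each share from the hub of its origin to the intermediate hub, and then to the hub of its destination. In each of these two phases, divide the share equally among the $|\Omega|L^r$ available lines.

In one phase a line carries at most $B/(P|\Omega|L^r)=1/q$. A station lies on at most $\Delta\le q$ lines, so no edge carries more than 2 units in total. The walks have at most $4L$ edges. ∎

**Proof of Proposition 2(ii).** By Lemma 1(a), the lines with types in $\Omega^*$ are edge-disjoint. There are $\mu$ of them for each ordered pair of hubs, and we number them from 1 to $\mu$.

We follow the method of Melen and Turner [19]. At each hub, sort the outgoing demands by nonincreasing size and cut the list into groups of $B$, the last of which may be smaller. Do the same for the incoming demands. The demands are the edges of a bipartite multigraph on the groups, with maximum degree at most $B$. By König's theorem they can be colored with $B$ colors so that no group contains two demands of one color.

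The largest demand in a group is at most the average of the preceding group. Hence the demands of one color that leave a given hub have total size at most $1+B/B=2$. The same holds for those that enter it.

Identify the colors with the pairs $(z,i)\in Z\times\{1,\dots,\mu\}$. Route a demand of color $(z,i)$ along the $i$th line to $z$, and then along the $i$th line from $z$ to the hub of its destination. Each line carries at most 2 units in each phase. ∎

### 3.4. Two Properties of the Junctions

Divide the layers $1,\dots,L-1$ into $A$ *windows* of $\ell$ consecutive layers.

**Lemma 2.** *Suppose that the instance has value at most $\sigma$. With probability at least $3/4$, for every window and every set $\mathcal A$ of at least $4\delta M$ lines, some junction in the window has all its lines in $\mathcal A$.*

**Proof.** Fix the window and $\mathcal A$. In each layer the sites partition the lines, so at least $2\delta|Y|$ sites are visited by at least $2\delta m$ lines of $\mathcal A$.

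Consider such a site, and condition on the candidates examined so far. At least $2\delta m-T\Delta\ge\delta m$ of its lines are in $\mathcal A$ and in no junction of the site. Let $f(\tau)$ be the fraction of directions that give such a line of type $\tau$. By Lemma 1(b), the next candidate becomes a junction contained in $\mathcal A$ with probability at least $\gamma$.

The probability that this never happens in the window is at most

$$\exp\big(-\gamma\,T\cdot2\delta|Y|\cdot\ell\big)\le\exp\big(-\gamma\delta^2\ell M/\Delta\big)=e^{-2M}.$$

There are at most $A\,2^M$ choices of a window and a set, and $A\,2^Me^{-2M}<1/4$. ∎

Call two directions *aligned* if they are equal or if $|\langle\theta,\theta'\rangle|>\varepsilon rh^2$. By Hoeffding's inequality, a uniform direction is aligned with a given one with probability at most

$$2e^{-\varepsilon^2r/2}+p^{-r}\le3e^{-KL^2}.\tag{7}$$

A *chain* of length $s\ge1$ is a sequence $(\lambda_0,C_1,\lambda_1,\dots,C_s,\lambda_s)$ in which the $C_j$ are distinct candidates and the lines $\lambda_{j-1}$ and $\lambda_j$ occupy two different positions of $C_j$. The chain is *degenerate* if the direction of $\lambda_s$ is aligned with the direction of $\lambda_0$ or of a line of $C_1,\dots,C_{s-1}$. A line is *regular* if no degenerate chain of length at most $KL$ starts with it.

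**Lemma 3.** *With probability at least $3/4$, at most $M/K$ lines are not regular.*

**Proof.** Fix $\lambda_0$ and $s$. Each step of a chain is specified by a layer, the index of a candidate at the site that the current line visits in that layer, and two positions. There are at most $LT\Delta^2$ choices per step.

Fix these choices and expose the candidates in order. If a candidate is repeated, no chain results. Otherwise, the next candidate is independent of those already exposed. Its first specified position holds the current line with probability $1/m$. Given this, the direction in its second specified position is uniform.

We have $T\Delta^2/m\le\delta\Delta\le1$, and the last direction is compared with at most $s\Delta$ others. By (7), the expected number of degenerate chains of length at most $KL$ from $\lambda_0$ is at most

$$\sum_{s=1}^{KL}L^s\cdot s\Delta\cdot3e^{-KL^2}\le3\Delta(KL)^2L^{KL}e^{-KL^2}\le\frac1{4K}.$$

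The last step uses $12\Delta K^3L^2\le L^4$ and $(KL+4)\ln L\le KL^2$. Markov's inequality completes the proof. ∎

### 3.5. Paths between Far Terminals

Define a metric on the hubs by

$$\operatorname{dist}(z,z')=\frac{1}{h\sqrt r}\min\{\|v\|_2: v\in\mathbb Z^r,\ v\equiv z'-z \pmod p\}.$$

Two terminals are *far* if their hubs are at distance at least $1/4$.

Fix $z$ and let $z'$ be uniform. The coordinates of $z'-z$, represented in $\{-h,\dots,h\}$, are independent, and each has absolute value at least $h/2$ with probability at least $1/2$. If at least $r/4$ of them do, the distance is at least $1/4$. By Hoeffding's inequality this fails with probability at most $e^{-r/8}\le\eta$. Thus each terminal is far from all but at most $\eta k$ terminals.

**Proof of Proposition 2(iii).** With probability at least $1/2$, the conclusions of Lemmas 2 and 3 both hold, and we assume that they do. Suppose that more than $\eta k$ simple paths join far terminals with congestion at most $\kappa$. A *leg* of a path is a subpath between two consecutive visits to hubs.

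*Step 1: Discarding exceptional paths.* By (6), $\kappa M/K=\eta k/8$.

- There are $ML$ links, so at most $\kappa M/K$ paths have more than $KL$ links.
- There are $2M$ links incident with hubs, and each leg uses two of them. So at most $\kappa M/K$ paths have more than $K$ legs.
- By Lemma 3, at most $2\kappa M/K$ paths contain a link that is incident with a hub and belongs to a line that is not regular.

Discard all these paths. More than $\eta k/2=4\kappa M/K$ paths remain.

*Step 2: The directions along a leg are nearly orthogonal.* Consider a leg of a remaining path. Divide its sequence of links into *pieces*, which are maximal runs of links of one line. Since the path is simple, a piece moves monotonically through the layers and uses the station edge between any two of its consecutive links.

Let $\lambda_0,\dots,\lambda_s$ be the lines of the pieces and $\theta_0,\dots,\theta_s$ their directions. Then $s\le KL$ and $\lambda_0$ is regular. The change from $\lambda_{j-1}$ to $\lambda_j$ takes place at a junction $C_j$ that contains both lines. Consecutive junctions $C_j$ and $C_{j+1}$ lie in different layers.

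We claim that the $C_j$ are distinct. Otherwise, let $C_{t+1}$ be the first to repeat an earlier junction $C_j$. Then $j\le t-1$, and $\lambda_t$ is a line of $C_j$. So $(\lambda_0,C_1,\dots,C_t,\lambda_t)$ is a degenerate chain, contrary to the regularity of $\lambda_0$.

Every initial part of the sequence is therefore a chain, and none is degenerate. Consequently

$$|\langle\theta_i,\theta_j\rangle|\le\varepsilon rh^2\qquad\text{for all } i\ne j.\tag{8}$$

*Step 3: Short pieces make little progress.* Let $t_j$ be the number of links in piece $j$, with a negative sign if the piece descends through the layers. The lines of a junction are at the same point in its layer. Hence the leg leads from a point $y$ of its first hub $z$ to the point $y+v$ of its last hub $z'$, where $v=\sum_jt_j\theta_j$.

Each coordinate of $\lfloor(y+v)/L\rfloor-\lfloor y/L\rfloor$ differs from that of $v/L$ by less than 1. Therefore

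$$\operatorname{dist}(z,z')\le\frac{\|v\|_2}{Lh\sqrt r}+\frac1h.\tag{9}$$

Call a piece *long* if $|t_j|\ge4\ell$, and *short* otherwise. We have $\|\theta_j\|_2\le h\sqrt r$ and $\sum_j|t_j|\le KL$. By (8),

$$\frac{1}{L^2h^2r}\Big\|\sum_{j\text{ short}}t_j\theta_j\Big\|_2^2\le\frac{4\ell\cdot KL+\varepsilon(KL)^2}{L^2}\le\frac1{512K^2}+\frac1{512K^2}=\Big(\frac1{16K}\Big)^2 .$$

Since $h=16K$, (9) bounds $\operatorname{dist}(z,z')$ by $1/(8K)$ plus $1/L$ times the number of links in the long pieces of the leg.

Sum this bound over the at most $K$ legs of the path. Its end hubs are at distance at least $1/4$, so its long pieces contain at least $L/8$ links.

*Step 4: Long pieces overload a junction.* Say that a path *follows* a line through a window if one of its pieces on that line contains both links at each of the line's $\ell$ stations in the window.

A piece with $t\ge4\ell$ links passes through $t-1$ consecutive stations. It therefore follows its line through at least $(t-2\ell)/\ell\ge t/(2\ell)$ windows. By Step 3, each remaining path accounts for at least $L/(16\ell)\ge A/16$ pairs of a line and a window.

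Links belong to only one line, so each such pair is counted for at most $\kappa$ paths. By Step 1, there are more than $(4M/K)(A/16)$ distinct pairs. Hence there is a window through which more than $M/(4K)=4\delta M$ lines are followed.

By Lemma 2, some junction in this window has all its $\Delta$ lines among them. Each of these lines contributes a passage through the station edge of the junction, and a simple path passes through that edge at most once. The edge thus lies on $\Delta=\kappa+1$ paths, a contradiction. ∎

## 4. GAP AND HARDNESS RESULTS

We first record a consequence of Proposition 2(iii). In any set $Q'$ of terminals, a maximal matching of far pairs leaves at most $\eta k$ terminals unmatched, because no two unmatched terminals are far. So

$$Q'\text{ contains a matching of at least }(|Q'|-\eta k)/2\text{ far pairs}.\tag{10}$$

A matching, with one unit of demand for each pair, is an integral valid matrix in both hose models. Taking $Q'=Q$ and $\eta=1/4$ gives at least $3k/8$ far pairs, of which at most $k/4$ can be routed with congestion $\kappa$. In that case $(\kappa/4)x$ is not integrally valid.

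**Proposition 3.** *In either hose model, consider the multipath valid reservations that satisfy the no-bottleneck condition.*

*(a) Among those for which every valid matrix has a multipath routing within $x$ on paths of at most $H$ edges, the supremum of the inflation factor is $\Theta(\log H/\log\log H)$.*

*(b) For every large $n$, there is one on $n$ nodes whose inflation factor is $\Omega(\log\log n/\log\log\log n)$.*

*(c) For every fixed $\kappa$ and every large $n$, there is one on $n$ nodes, with unit bounds and $x\equiv4$, that has the following two properties for some $\eta=(\log n)^{-\Omega(1/\kappa)}$. There is a matching of terminals of which at most a fraction $4\eta$ can be routed with congestion $\kappa$. Every set of more than $3\eta k$ terminals contains a matching that cannot be routed with congestion $\kappa$.*

**Proof.** Apply Proposition 2 to the following instance. Let $q=1/\sigma$ and $U=\Sigma=\{1,\dots,q\}$. Let $W$ consist of one node $w$, adjacent to all of $U$, and let $\pi_{uw}$ be the constant map with value $u$. The instance has value $\sigma$, so some outcome of the construction satisfies (i) and (iii).

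This network has at most $\exp((\kappa/\eta)^{O(\kappa)})$ nodes, and it can be padded with pendant nonterminal nodes. The no-bottleneck condition holds because $x\equiv4$ and no demand exceeds 1.

For $\eta=1/4$, the inflation factor is at least $\kappa/4$, while the path lengths and the logarithm of the number of nodes are at most $(4\kappa)^{O(\kappa)}$. Taking $\kappa$ as large as the given $H$ or $n$ allows proves (b) and the lower bound in (a).

For (c), fix $\kappa$ and take $1/\eta$ as large as $n$ allows. By (10), $Q$ contains a matching of at least $k/4$ far pairs, and every set of more than $3\eta k$ terminals contains a matching of more than $\eta k$ far pairs. Both claims follow from (iii).

The upper bound in (a) is known. Srinivasan [23] considers the problem of choosing one column from each of several groups so as to minimize the largest entry of their sum. He shows that if all entries lie in $[0,1]$, each column has at most $H$ nonzero entries, and the linear relaxation has value at most 1, then some choice has value $O(\log H/\log\log H)$. We apply this with one group per demand and one column per path of the multipath routing, with entry $d_{st}/x_e$ for each edge $e$ of the path. ∎

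In the symmetric model, multipath validity can be tested within a factor 2 by one linear program. It suffices to route $b_sb_t/\sum_ub_u$ units between each unordered pair of terminals, since by two-phase routing [24] twice this flow carries every valid matrix. The next result shows that single-path validity admits no comparable test.

**Proposition 4.** *In either hose model, consider the following problem. Given a network with unit bounds in which $x\equiv4$ is multipath valid, distinguish the case in which $x$ is single-path valid from the case in which $\alpha x$ is not even integrally valid.*

*(a) For every constant $\alpha\ge1$, the problem has no polynomial-time algorithm unless* NP = ZPP.

*(b) There is a constant $c_0>0$ such that, for $\alpha=c_0\log\log n/\log\log\log n$, the problem has no polynomial-time algorithm unless* 3-SAT *has a randomized quasi-polynomial-time algorithm.*

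**Proof.** Let $\eta=1/4$. Transform a 3-SAT formula of size $N$ into a Label Cover instance with the value of $\sigma$ required by Proposition 2, and construct the network. By (i), $x$ is always multipath valid. If the formula is satisfiable, $x$ is always single-path valid by (ii). If it is not, then with probability at least $1/2$ the reservation $(\kappa/4)x$ is not integrally valid.

For (a), take $\kappa=\lceil4\alpha\rceil$. The reduction runs in polynomial time, so a distinguishing algorithm would put 3-SAT in coRP. This implies NP = ZPP.

For (b), choose $\kappa=\Theta(\log\log N/\log\log\log N)$ with a constant small enough that the factor $\exp((4\kappa)^{O(\kappa)})$ in Proposition 2 is at most $N$. The running time of the reduction and the number of nodes are then at most $N^{O(\log\kappa)}$. Hence $\log\log n=O(\log\log N)$, and $\alpha\le\kappa/4$ for a small enough $c_0$. ∎

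## 5. CONCLUDING REMARKS

We have compared three ways of validating a hose reservation in an undirected network. With integer bounds, checking only the integral matrices loses at most a constant factor. Checking with multipath routing loses an unbounded factor, even when demands are smaller than link capacities, and we have determined this factor up to a constant as a function of the path length. Unless NP = ZPP, no other polynomial-time check achieves a constant factor either.

The matching upper bound is in terms of $H$ only, and we have not determined the worst inflation factor as a function of $n$. The constant 14 in Proposition 1 has not been optimized. Proposition 1 and the hardness in Proposition 4 concern paths that may depend on the matrix, and they make no claim about the fixed-path formulations of [1].

The networks of Section 3 are very large, so the lower bounds are asymptotic and do not predict the behavior of present backbones. They do show that any constant-factor guarantee for replacing multipath routes by single paths must use some property of the backbone beyond its ability to carry all hose traffic.
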